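\documentclass[conference,a4paper]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}

\begin{document}

\sloppy

\title{On the Sum Rate of a Vector Disjunctive Channel with an Unknown Number of Asynchronous Users}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Users enter a vector disjunctive (OR) channel at arbitrary times. They know only an upper bound $N$ on their total number $S$, and their only feedback is an acknowledgment sent when their message is decoded. We ask what sum rate per subchannel one signal-code construction can guarantee for all $S\le N$. For long messages and vanishing probability of failure the answer is $(\kappa+o(1))/\ln\ln N$ bits, where $\kappa=3.2572\ldots$ is an explicit constant. The upper bound holds for arbitrary codes and joint decoding, even with a common clock. The matching construction needs either a common clock or about $(\ln\ln N)^2$ subchannels. For receivers that never err, the upper bound holds for every message length. It follows that no acknowledgment-based protocol for the collision channel has latency $o(n\log\log n)$ for $n$ parties, even with memory and a global clock.
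\end{abstract}

\section{Introduction}
We study the noiseless vector disjunctive channel with $Q$ subchannels. Time is divided into tacts. In tact $\tau$ every active user $i$ sends a vector ${\bf x}_i^{(\tau)}\in\{0,1\}^Q$, and the base station observes
\[
{\bf y}^{(\tau)}=\bigvee_i {\bf x}_i^{(\tau)}.
\]
The model idealizes pulse-position modulation and frequency hopping with energy detection. If each of $S$ users delivers $k$ bits within $t$ tacts, the \emph{relative sum rate} is $\rho=Sk/(Qt)$.

For $S$ simultaneous users who know $S$, joint decoding gives $\rho=1$, and single-user decoding gives $\rho\to\ln2$ (see \cite{CHV,ZH}). Osipov, Frolov and Zyablov \cite{OFZ} built a system from randomly permuted Kautz--Singleton codes \cite{KS} that works without block synchronization. Its rate is poor when there are few users. Frolov, Zyablov, Sidorenko and Fischer \cite{FZSF} kept the rate high for small $S$ as well, by letting the number of subchannels given to a user depend on $S$.

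This remedy requires the users to know $S$, which is a form of coordination. Our goal is to find what rate can be kept for all $S$ without this knowledge. A user who does not know $S$ cannot know how long to transmit, so we allow one signal of feedback, which tells the user that its message has been decoded.

Rateless coding for an unknown number of users was studied in \cite{YKE}, and layered coding in \cite{MFT}, both for users who start together. Arbitrary starting times have been studied for the collision channel, where $n$ parties send uncoded packets. If they start together, latency $O(n)$ is possible without knowing $n$ \cite{B}. With arbitrary starting times and no common clock, superlinear lower bounds were proved in \cite{DKS} and, in sharp form for memoryless protocols, in \cite{C}. The work closest to ours is that of Cai et al.\ \cite{C}. With a common clock they obtain latency $n(\log\log n)^{1+o(1)}$, or $O(n\log\log N)$ if a bound $N\ge n$ is known. They conjecture that $O(n)$ is possible \cite[Conjecture~1.3(1)]{C}.

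Our contribution is an asymptotically exact answer for the disjunctive channel. Let $h$ be the binary entropy in bits and put
\begin{align}
\kappa&=\int_0^\infty h(e^{-\lambda})\frac{d\lambda}{\lambda}\nonumber\\
&=\log_2e+\sum_{j\ge1}\frac1j\log_2\Bigl(1+\frac1j\Bigr)=3.2572\ldots
\label{kappa}
\end{align}
(This constant also describes the entropy of a cardinality sketch \cite{PW}.) Suppose that the possible values of the total number of users meet $m$ octaves $[2^i,2^{i+1})$. We prove that, for long messages and vanishing probability of failure, the best relative sum rate that can be guaranteed for all these values is
\[
\frac{\kappa+o(1)}{\ln m},\qquad m\to\infty,
\]
provided that there is a common clock or $Q\ge\ln^2m$. For $S\le N$ this is $(\kappa+o(1))/\ln\ln N$.

The main part is the upper bound, which holds for all $Q$ and puts no restriction on the codes. For receivers that never err, such as that of \cite{FZSF}, it holds for every message length. As a special case we obtain a lower bound of order $n\log\log n$ on the latency of all acknowledgment-based protocols, so the conjecture of \cite{C} is false.

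\section{Multiple-access system}

\subsection{Transmission}
A \emph{cell} is a pair consisting of a tact and a subchannel. A \emph{schedule} is a finite list of users together with the tacts at which they wake up. It is fixed in advance and is not known to the users.

User $i$ has a uniform message $W_i\in\{0,1\}^k$ and a random key. The keys are identically distributed. We also allow a public random variable. All these variables are independent. A user is active from its wake-up until it is acknowledged, and is silent at other times. The vector sent by an active user is an arbitrary function of its message, its key, its wake-up tact, the current tact and the public variable.

The \emph{age} of a user is $1$ in its wake-up tact, $2$ in the next one, and so on. A construction is \emph{clock-free} if the vector depends only on the message, the key and the age.

\subsection{Reception}
The base station knows the public variable, the keys and the wake-up tacts. In the upper bound it may know the whole schedule in advance. In the construction it uses only the wake-ups that have already happened.

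At the end of any tact the base station may decide on the messages of some active users. Exactly these users are acknowledged. There is no other feedback. The \emph{delay} of a user is its age when it is acknowledged.

\subsection{Sum rate}
Let $\cS$ be a finite set of positive integers. A construction \emph{has relative sum rate $\rho$ on $\cS$ with probability of failure $p$} if the following holds for every $S\in\cS$, every schedule with at most $S$ users, and every user in it. With probability at least $1-p$, no decision of the base station is wrong and the delay of this user is at most
\begin{equation}
T(S)=\frac{Sk}{Q\rho}.
\label{T}
\end{equation}
Note that $S$ counts all users of the schedule, whether or not they are active at the same time.

Let $C(Q,\cS)$ be the supremum of the rates $\rho$ that are attained, for every $p>0$, for all sufficiently large $k$. Throughout, $m$ is the number of octaves $[2^i,2^{i+1})$ that meet $\cS$, and
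\[
N=\max\cS,\qquad L=\ln m.
\]
The symbols $o(\cdot)$ and $O(\cdot)$ refer to $m\to\infty$ and are uniform in the other parameters.

\section{Signal-code construction}
\begin{theorem}\label{th:lower}
For every $\varepsilon\in(0,1)$ there is $m_0$ with the following property. If $m\ge m_0$, $Q\ge\ln^2m$ and $p>0$, then for all sufficiently large $k$ there is a clock-free construction with relative sum rate $(\kappa-\varepsilon)/\ln m$ on $\cS$ and probability of failure $p$. With a common clock the same holds for every $Q\ge1$.
\end{theorem}

The rest of this section is the proof. Two ideas come from \cite{C}: multiplying an age-dependent density by a varying common factor, and dividing time into heavy, light and normal parts. Here the factor is attached to the subchannel, so no clock is needed. The receiver decodes groups of users while treating the others as noise (compare \cite{MK}).

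\subsection{Transmission}
Let $Q\ge L^2$ and $k\ge QL$. For each octave $[2^i,2^{i+1})$ that meets $\cS$ put $T_i=\lceil2^{i+1}Lk/Q\rceil$. Summing over these octaves, define
\[
f(a)=\sum_i\frac{k}{QT_i}\,{\bf 1}\{a\le T_i\},\qquad a=1,2,\ldots
\]
Then $\sum_af(a)=mk/Q$, and for $S\in\cS$
\begin{equation}
f(a)\ge\frac1{3SL}\quad\text{if }a\le SLk/Q.
\label{f}
\end{equation}
Put
\[
\eta=\frac{\ln(mL^4)}{Q},\qquad\omega_j=\frac{e^{j\eta}}{mL},\quad0\le j\le Q.
\]
Thus $\omega_Q=L^3$ and $\eta=(1+o(1))L/Q=o(1)$.

The key of a user is a random codebook with independent entries. For every message, the bit sent at age $a$ in subchannel $j\in\{1,\ldots,Q\}$ is zero with probability $e^{-\omega_jf(a)}$.

\subsection{Reception}
The acknowledgments follow a plan that depends only on the wake-up tacts. Hence the transmitted bits $X_{i,c}$ are independent over users $i$ and cells $c$. Let $Y_c$ be the output in cell $c$. For a set $D$ of users put
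\[
G_\tau(D)=\sum_{c\text{ in tacts}\le\tau}I(X_{D,c};Y_c),\qquad k'=(1+1/L)k.
\]
The plan is defined tact by tact. At the end of tact $\tau$ let $Z$ be the set of users acknowledged so far. If some nonempty set $D$ of active users satisfies
\begin{equation}
G_\tau(Z\cup D)-G_\tau(Z)\ge k'|D|,
\label{rule}
\end{equation}
the base station takes an inclusion-minimal such set, decodes it and adds it to $Z$. It repeats this until no set satisfies (\ref{rule}).

To decode $D$, it substitutes its earlier decisions for $Z$ and looks for messages of $D$ whose codewords satisfy
\begin{equation}
\sum_c\log_2\frac{\Prob(Y_c\mid X_{Z\cup D,c})}{\Prob(Y_c\mid X_{Z\cup(D\setminus E),c})}>\Bigl(1+\frac1{2L}\Bigr)k|E|
\label{test}
\end{equation}
for all nonempty $E\subseteq D$. The sum is over the cells received so far. If there is no unique solution, it decides arbitrarily.

\subsection{Number of tacts}
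We first show that almost no output entropy is wasted. Let $Z_\tau$ be the set acknowledged by the end of tact $\tau$. Users who have not woken up contribute nothing to $G_\tau$. So for every set $D$ disjoint from $Z_\tau$,
\begin{equation}
G_\tau(Z_\tau\cup D)\le G_\tau(Z_\tau)+k'|D|.
\label{stuck}
\end{equation}
If $Z_\tau=Z_{\tau-1}$, then $G_\tau(Z_\tau)=G_{\tau-1}(Z_{\tau-1})$, because these users are silent. Otherwise (\ref{stuck}) for the previous tact gives
\begin{align*}
G_\tau(Z_\tau)&\le G_{\tau-1}(Z_\tau)+Q\\
&\le G_{\tau-1}(Z_{\tau-1})+(k'+Q)|Z_\tau\setminus Z_{\tau-1}|.
\end{align*}
Hence $G_\tau(Z_\tau)\le(k'+Q)|Z_\tau|$. Now take $D$ in (\ref{stuck}) to be all remaining users. For a schedule with at most $S\in\cS$ users we get
\begin{equation}
\sum_cH(Y_c)\le(k'+Q)S.
\label{total}
\end{equation}

Let $\Lambda$ be the sum of $f(\text{age})$ over the users active in a given tact. Subchannel $j$ of this tact is zero with probability $e^{-\omega_j\Lambda}$. Call the tact \emph{heavy} if $\Lambda>m$, \emph{light} if $\Lambda<L^{-2}$, and \emph{normal} otherwise.

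Put $\rho=(\kappa-\varepsilon)/L$. Suppose that user $i$ is still unacknowledged after its first $\lfloor T(S)\rfloor\le SLk/Q$ tacts. We count these tacts.

\emph{Heavy tacts.} The sum of $\Lambda$ over all tacts is at most $Smk/Q$. So at most $Sk/Q$ tacts are heavy.

\emph{Normal tacts.} Here $\omega_0\Lambda\le1/L$ and $\omega_Q\Lambda\ge L$. The function $h(e^{-\lambda})$ has total variation $2$. Comparing a Riemann sum in $\ln\lambda$ with the integral, we obtain
\[
\eta\sum_{j=1}^Qh(e^{-\omega_j\Lambda})\ge\int_{1/L}^Lh(e^{-\lambda})\frac{d\lambda}\lambda-2\eta=\kappa-o(1).
\]
By (\ref{total}), at most $(1+o(1))SLk/(\kappa Q)$ tacts are normal.

\emph{Light tacts.} Suppose that $\Prob(X_{i,c}=0)=e^{-\mu}$ and $\Prob(Y_c=0)=e^{-\lambda}$. The function $\varphi(s)=e^sh(e^{-s})$ has the decreasing derivative $-e^s\log_2(1-e^{-s})$. Therefore
\begin{align}
I(X_{i,c};Y_c)&=e^{-\lambda}\bigl(\varphi(\lambda)-\varphi(\lambda-\mu)\bigr)\nonumber\\
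&\ge-\mu\log_2(1-e^{-\lambda}).
\label{single}
\end{align}
In a light tact, a subchannel with $\omega_j\le L^2/2$ has $\lambda\le1/2$, and then (\ref{single}) is at least $\mu$. Since $\omega_j\ge(\omega_j-\omega_{j-1})/\eta$, these $\omega_j$ sum to at least $QL/3$ for large $m$. By (\ref{f}), each light tact adds at least $Q/(9S)$ to $\sum_cI(X_{i,c};Y_c)$. The inputs are independent, so $I(X_{i,c};Y_c)\le I(X_{i,c};Y_c\mid X_{Z_\tau,c})$, and by (\ref{stuck}) this sum is at most $k'$. So at most $9Sk'/Q$ of the tacts are light.

Altogether,
\[
\Bigl\lfloor\frac{SLk}{(\kappa-\varepsilon)Q}\Bigr\rfloor\le\frac{Sk}Q\Bigl(\frac{(1+o(1))L}{\kappa}+O(1)\Bigr),
\]
which is false for large $m$. Thus every delay is at most $T(S)$.

\subsection{Probability of failure}
It suffices to bound the probability of a first wrong decision. So we may use the true codewords of $Z$ in (\ref{test}).

For the true messages of $D$, the left side of (\ref{test}) has mean
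\[
G_\tau(Z\cup D)-G_\tau(Z\cup(D\setminus E))\ge k'|E|,
\]
by the minimality of $D$. It is a sum of independent terms, of which at most $N^2Lk$ are not identically zero. Their variances are bounded by an absolute constant, because $Y_c$ is binary. By Chebyshev's inequality, (\ref{test}) fails with probability $O(N^2L^3/k)$.

Now take messages that are wrong exactly on $E$. Their codewords on $E$ are independent of everything transmitted, so the product of the ratios in (\ref{test}) has mean at most $1$. By Markov's inequality and a union bound over at most $2^{k|E|}$ choices, some such messages satisfy (\ref{test}) with probability at most $2^{-k/(2L)}$.

There are at most $N2^N$ pairs $(D,E)$ in the plan. Hence the probability of failure tends to zero as $k\to\infty$, uniformly over the schedules.

With a common clock and arbitrary $Q$, we merge $\lceil L^2\rceil$ consecutive tacts into one and let each user wait for the next merged tact. This adds $O(L^2)$ to the delay, which is negligible as $k\to\infty$. Applying the above with $\varepsilon/2$ completes the proof of Theorem~\ref{th:lower}.

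\begin{remark}
Suppose that each user must be decoded without the codebooks of the others, as in \cite{FZSF}. Acknowledge user $i$ when $\sum_cI(X_{i,c};Y_c)$ reaches $k'$, and use (\ref{test}) with $D=\{i\}$ and $Z=\emptyset$. By (\ref{single}), the bound (\ref{total}) then holds with $-\lambda\log_2(1-e^{-\lambda})$ in place of $H(Y_c)=h(e^{-\lambda})$. The same proof gives Theorem~\ref{th:lower} with $\kappa$ replaced by
\[
-\int_0^\infty\log_2(1-e^{-\lambda})\,d\lambda=\frac{\pi^2}{6\ln2}=2.373\ldots
\]
We do not claim that this constant is optimal for such receivers.
\end{remark}

\section{Upper bound on the sum rate}
\begin{theorem}\label{th:upper}
For every $\varepsilon\in(0,1)$ there is $m_0$ with the following property. Let $m\ge m_0$, and let a construction have relative sum rate $\rho$ on $\cS$ with probability of failure $p\le1-\varepsilon$. Assume that
\begin{itemize}
\item[(i)] $k\ge\ln^3N$, or
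\item[(ii)] the base station never makes a wrong decision on a schedule with at most $N$ users.
\end{itemize}
Then, for every $Q$,
\[
\rho\le\frac{\kappa+\varepsilon}{(1-p)\ln m}.
\]
\end{theorem}

The idea is as follows. Fix a cell, and suppose that the only users present woke up between time scales $x$ and $y$ before it. Let $u(x,y)$ be the probability that the cell is zero. For a suitable receiver, removing users makes the others leave earlier, so $-\ln u$ is essentially superadditive. The cell can then carry entropy only for a short range of values of $\ln(y-x)$. We construct schedules in which $\ln(y-x)$ is almost uniform on $[0,L]$. They must be nested as $y$ grows, since otherwise superadditivity would be lost.

\subsection{Reference receiver}
The given base station need not behave monotonically when users are removed. We replace it by a receiver that does, with high probability.

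Fix the public variable and a horizon of $\bar T$ tacts. Let $A$ be a finite set of users with given keys and wake-up tacts, and let $V\ge1$. In the system $\cR(A,V)$ these users run the given encoders, but they are served by a \emph{referee}. After seeing the output of a tact, the referee computes the posterior distribution of each active user's message, given all earlier observations and this output. It then \emph{tests} all pairs $(i,w)$ for which $W_i=w$ has posterior probability at least $1/V$, and is told which of them are true. A user stops when its true message is tested.

There are at most $V$ tests per user in a tact. For $V=1$ the answers carry no information.

\begin{lemma}\label{lem:mono}
Let $A\subseteq B$. The following statements hold within the horizon, with probabilities taken over the messages.
\begin{itemize}
\item[(a)] With probability at least $1-|B|\bar TV'/V$, no user of $A$ stops later in $\cR(A,V)$ than in $\cR(B,V')$. In that case the output of the first system is at most that of the second in every cell.
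\item[(b)] With probability at least $1-|B|/V$, either the given base station errs on $B$, or no user stops later in $\cR(B,V)$ than it is acknowledged by that base station.
\item[(c)] For $V=V'=1$ the event in (a) is certain. So is the event in (b) if the base station never errs on $B$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
For (b) put $A=B$. Give the referee of $\cR(A,V)$ the messages of $B\setminus A$, which does not change its posteriors. Call a user \emph{known} if it lies in $B\setminus A$ or has stopped in $\cR(A,V)$.

The referee simulates the second system. In each tact it takes the OR of its own output and the signals of the known users who are active in the simulation. It passes the result to the simulated receiver, which names some pairs $(i,w)$: tests in (a), decisions in (b). If $i$ is known after the referee's own tests in this tact, the pair is processed as in the second system. Otherwise we call the pair \emph{open}. In (a) an open pair is answered ``false'', and in (b) it ends the simulation. An impossible simulated history also ends it.

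Suppose that no open pair is true and, in (b), that the base station does not err. By induction over the tacts, the simulation then coincides with the second system, and only known users stop in it. This is the required event.

An open pair can be true only if the referee did not test it, that is, if its posterior probability was below $1/V$. The pairs named in a tact are determined by what the referee knows before its tests. At most $|B|\bar TV'$ pairs are named in (a), and at most $|B|$ in (b). A union bound proves both claims.

For (c) we use induction over the tacts, for all message vectors at once. If the simulation has been correct so far, a named pair is true for every message vector consistent with the referee's knowledge. Its posterior probability is $1$, so it is not open.
\end{IEEEproof}

\subsection{An inequality for superadditive functions}
\begin{lemma}\label{lem:super}
Let $M(x,y)\in[0,\infty]$ be defined for integers $0\le x<y\le K$, and let $M(x,y)\ge M(x,z)+M(z,y)$ whenever $x<z<y$. Then
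\[
\sum_{0\le x<y\le K}\frac{h(e^{-M(x,y)})}{y-x}\le\kappa K.
\]
\end{lemma}
\begin{IEEEproof}
For $I=[x,y]$ write $M(I)=M(x,y)$ and $|I|=y-x$. With the convention $\infty\cdot e^{-\infty}=0$, we first prove
\begin{equation}
\sum_I\frac{M(I)e^{-M(I)}}{|I|}\le K.
\label{core}
\end{equation}
Cut $[0,K]$ at each interior integer at an independent exponential time of mean $1$. Let $\mathcal P_s$ be the set of pieces at time $s>0$, and put
\[
\Phi(s)=\sum_{I\in\mathcal P_s}\min\{|I|,M(I)/s\}\in[0,K].
\]
By superadditivity, a cut does not increase $\Phi$. Between cuts, each piece with $s>M(I)/|I|$ decreases $\Phi$ at rate $M(I)/s^2$. Taking expectations of the total decrease gives
\[
\sum_I\int_{M(I)/|I|}^\infty\frac{M(I)}{s^2}\,\Prob(I\in\mathcal P_s)\,ds\le K.
\]
Since $2\sinh(s/2)\ge s$, we have
\[
\Prob(I\in\mathcal P_s)\ge(1-e^{-s})^2e^{-s(|I|-1)}\ge s^2e^{-s|I|}.
\]
Integration gives (\ref{core}).

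Expanding $\ln(1-e^{-M})$ in a series, we get
\begin{equation}
h(e^{-M})\ln2=Me^{-M}+\sum_{j\ge1}\frac1j\int_j^{j+1}Me^{-\theta M}d\theta.
\label{mix}
\end{equation}
Integrating (\ref{mix}) against $dM/M$ proves the identity in (\ref{kappa}). The function $\theta M$ is also superadditive, so (\ref{core}) gives $\sum_IM(I)e^{-\theta M(I)}/|I|\le K/\theta$. Together with (\ref{mix}) and (\ref{kappa}) this proves the lemma.
\end{IEEEproof}

\subsection{Random schedules}
We now begin the proof of Theorem~\ref{th:upper}. We take $m$ large, and we may assume $\rho\ge1/L$. Since $p<1$, we have $T(S)\ge1$ for all $S\in\cS$.

\emph{Blocks.} Among the octaves that meet $\cS$, take every $(\lceil2\log_2L\rceil+1)$-th, and choose one element of $\cS$ in each. This gives $S_0<\cdots<S_{K+1}$ with
\[
S_{y+1}\ge L^2S_y,\qquad\ln K=(1-o(1))L.
\]
Put $t_0=1$. For $1\le y\le K+1$ let $t_y$ be the power of two with
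\[
T(S_y)/(2L)<t_y\le T(S_y)/L.
\]
Then $t_1\ge2$, and $t_{y+1}/t_y\ge L^2/2$ for $y\ge1$. The horizon is $\bar T=t_{K+1}\le Nk$. Divide it into consecutive \emph{$y$-blocks} of $t_y$ tacts. Let $\beta_y(\tau)$ be the $y$-block containing tact $\tau$.

\emph{Deletion probabilities.} Put $b=L^{-6}$, $\alpha=L/K$ and $J=\ln(b/\alpha)=(1-o(1))L$. Define
\begin{gather*}
F(\ell)=\frac1J\int_\alpha^be^{-s\ell}\frac{ds}s,\\
g(\ell)=1-\frac{F(\ell)}{F(\ell-1)},\qquad q(\ell)=F(\ell-1)-F(\ell).
\end{gather*}
The function $F$ is decreasing, $F(0)=1$ and $F(\ell)\ge e^{-b\ell}$. By the Cauchy--Schwarz inequality $F$ is log-convex, so \emph{$g$ is nonincreasing}. From $s\le e^s-1\le se^b$ on $[0,b]$ we obtain
\begin{equation}
q(\ell)\le\frac{e^b}{J\ell},\qquad\sum_{y\ge1}F(y)\le\frac1{J\alpha}=\frac K{JL}.
\label{weights}
\end{equation}
Also $q(\ell)\le g(\ell)\le g(1)\le b$.

\emph{Users.} Put $\gamma=L^{-1/4}$ and $r=(1-\gamma)Q\rho/k$. For each tact take a unit-rate Poisson process on $[0,\infty)$. Its points are the \emph{heights} of potential users waking up in this tact, each with its own key and message. Give each block $\beta$ a uniform mark $U_\beta\in[0,1]$. All these choices are independent.

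For a $y$-block $\beta$ with $y\ge1$, let $A(\beta)$ consist of the potential users waking up in $\beta$ such that
\begin{enumerate}
\item the height is at most $r/F(y)$;
\item for every $0\le x<y$, the $x$-block containing the wake-up tact has mark greater than $g(y-x)$.
\end{enumerate}
Thus the wake-ups lie on a random Cantor set, as in fractal percolation.

A tact satisfies condition 2 with probability $F(y)$. Hence
\[
\nu_y:=\E|A(\beta)|=rt_y\ge(1-\gamma)S_y/(2L)\ge1.
\]
Two tacts whose smallest common block is an $x$-block both satisfy it with probability $F(y)^2/F(y-x)$. Since $t_x/t_y\le2^{x-y}$,
\begin{equation}
\E|A(\beta)|^2\le\nu_y+\nu_y^2\sum_{\ell\ge0}2^{-\ell}e^{b\ell}\le4\nu_y^2.
\label{moment}
\end{equation}

\emph{The schedule seen from a tact.} Fix $\tau$ and $0\le x<y$. Let $A_\tau(x,y)$ consist of the potential users waking up in $\beta_y(\tau)\setminus\beta_x(\tau)$ who satisfy conditions 1 and 2, except that the marks of blocks containing $\tau$ are not checked.

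The \emph{$y$-type} of $\tau$ is the largest $x<y$ with $U_{\beta_x(\tau)}\le g(y-x)$. It equals $x$ with probability $q(y-x)$, and it is undefined with probability $F(y)$. We need two properties.

(P1) If the $y$-type of $\tau$ is $x$, then $A(\beta_y(\tau))=A_\tau(x,y)$. The set $A_\tau(x,y)$, with its keys and messages, is independent of the type. Both facts follow from the definitions.

(P2) If $x=x_0<x_1<\cdots<x_j\le y$, the sets $A_\tau(x_{i-1},x_i)$, with their keys and messages, are independent, and they are subsets of $A_\tau(x,y)$.

Indeed, the $i$-th set depends only on the users and the marks of blocks inside $\beta_{x_i}(\tau)\setminus\beta_{x_{i-1}}(\tau)$, and these regions are disjoint. Replacing $x_i$ by $y$ relaxes condition 1 because $F$ decreases. At levels below $x_i$ it relaxes condition 2 because $g$ is nonincreasing. The blocks of level $x_i$ or more that meet the region contain $\tau$, so they are not checked.

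\emph{Referees.} In case (i) put $\Gamma=N^5k$, and in case (ii) put $\Gamma=1$. Let
\[
V_y=\Gamma^{2(K+1-y)},\qquad\delta=N^{-2}.
\]
The sets above have expected size at most $rt_y/F(y)\le Ne^{b(K+1)}\le N^2$. All sets of users that we consider are independent of the messages. So an application of Lemma~\ref{lem:mono}(a) with $\E|B|\le N^2$ and $V\ge\Gamma V'$ fails with probability at most $\delta$ in case (i). In case (ii) it never fails, by Lemma~\ref{lem:mono}(c). For large $m$ we have $K\delta\le b$ and $1/K+2\delta\le b$.

\subsection{Entropy of the output}
Fix the public variable. For a cell $c$ in tact $\tau$, let $Y_c^{(y)}$ be the output of $\cR(A(\beta_y(\tau)),V_y)$ in this cell. Let $H_c(y)$ be its conditional entropy given the $y$-type of $\tau$, and put
\[
e_c(y)=\Prob\bigl(Y_c^{(y)}\ne Y_c^{(y+1)}\bigr).
\]

\begin{lemma}\label{lem:entropy}
For every cell $c$,
\[
\frac1K\sum_{y=1}^KH_c(y)\le\frac{\kappa+o(1)}L,\qquad\frac1K\sum_{y=1}^Ke_c(y)\le3b.
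\]
\end{lemma}
\begin{IEEEproof}
For $0\le x<y\le K$ let $u(x,y)$ be the probability that $\cR(A_\tau(x,y),V_y)$ has output zero in $c$. By (P1),
\begin{equation}
H_c(y)\le F(y)+\sum_{x<y}q(y-x)\,h(u(x,y)).
\label{types}
\end{equation}
Put $\hat u(x,x)=1$ and
\[
\hat u(x,y)=\min_{x=x_0<\cdots<x_j=y}\ \prod_{i=1}^ju(x_{i-1},x_i).
\]
Then $-\ln\hat u$ is superadditive, $\hat u(x,y)$ is nonincreasing in $y$, and $\Delta:=u-\hat u\ge0$.

Take a partition attaining $\hat u(x,y-1)$. By (P2) the corresponding systems are independent, and their users belong to $A_\tau(x,y)$. Their parameters satisfy $V_{x_i}\ge\Gamma V_y$. By Lemma~\ref{lem:mono}, outside an event of probability $K\delta$, a zero of $\cR(A_\tau(x,y),V_y)$ in $c$ forces a zero in all of them. Hence $u(x,y)\le\hat u(x,y-1)+b$, that is,
\[
\Delta(x,y)\le\hat u(x,y-1)-\hat u(x,y)+b.
\]
The differences telescope in $y$. Since $q\le b$ and $\sum_{x<y}q(y-x)\le K$, where the sum is over all pairs, we get
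\[
\sum_{x<y}q(y-x)\Delta(x,y)\le2bK.
\]
We have $h(u)\le h(\hat u)+h(\Delta)\le h(\hat u)+2\sqrt\Delta$. Substitute this in (\ref{types}). Apply (\ref{weights}) and Lemma~\ref{lem:super} to the terms $h(\hat u)$, and the Cauchy--Schwarz inequality to the terms $\sqrt\Delta$. This gives
\[
\frac1K\sum_{y=1}^KH_c(y)\le\frac1{JL}+\frac{e^b\kappa}J+2\sqrt{2b}=\frac{\kappa+o(1)}L.
\]

If $U_{\beta_y(\tau)}>g(1)$, then $A(\beta_y(\tau))\subseteq A(\beta_{y+1}(\tau))$. So by Lemma~\ref{lem:mono} we have $Y_c^{(y)}\le Y_c^{(y+1)}$ outside an event of probability $b+\delta$. Therefore
\[
e_c(y)\le\E Y_c^{(y+1)}-\E Y_c^{(y)}+2(b+\delta).
\]
Summing over $y$ proves the second claim.
\end{IEEEproof}

\subsection{Number of acknowledged users}
Lemma~\ref{lem:entropy} limits the throughput, but a receiver might still meet the deadlines by favoring the oldest users. We exclude this by showing that little is learned about a user after its own block has ended.

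Let $1\le y\le K$ and $n_y=\lceil T(S_y)/t_y\rceil$, so that $L\le n_y\le2L+1$. For a $y$-block $\beta$ let $\beta^+$ be the union of $\beta$ and the next $n_y$ $y$-blocks. Call $\beta$ \emph{admissible} if $\beta^+$ lies in one $(y+1)$-block. All but a fraction $O(1/L)$ of the $y$-blocks are admissible.

Fix an admissible $\beta$. Let $B$ be the union of the sets $A(\beta')$ over the $y$-blocks $\beta'\subseteq\beta^+$. Run $\cR(B,V_y/\Gamma)$ until the end of $\beta^+$. Let $\tilde Y$ be its output, and let $R$ be the number of users of $A(\beta)$ that stop.

\emph{Lower bound on $\E R$.} The size of $B$ is a sum of $n_y+1$ independent terms. Its mean is
\[
(n_y+1)\nu_y\le(1-\gamma)(1+2/L)S_y\le\frac{S_y}{1+\gamma/2}.
\]
By (\ref{moment}) and Chebyshev's inequality,
\[
\Prob(|B|>S_y)\le16/(\gamma^2L)=o(1).
\]
By (\ref{moment}) and the Cauchy--Schwarz inequality, this event contributes only $o(\nu_y)$ to $\E|A(\beta)|$.

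Condition on the wake-up tacts of $B$, and suppose that $|B|\le S_y$. The guarantee of the construction applies to this schedule, and the deadline of each user of $A(\beta)$ falls within $\beta^+$. By Lemma~\ref{lem:mono}(b) and (c), each such user is counted in $R$ with probability at least $1-p-\delta$. Thus, averaging also over the public variable,
\begin{equation}
\E R\ge(1-p-o(1))\,\nu_y.
\label{low}
\end{equation}

\emph{Upper bound on $\E R$.} Fix the public variable again. Let $\cI$ consist of all marks, Poisson points and keys, and all messages except those of $A(\beta)$. Let $\mathcal O$ be everything the referee observes. It determines $R$ of the messages of $A(\beta)$, so its conditional probability given $\cI$ is at most $2^{-kR}$. Hence $k\,\E R\le H(\mathcal O\mid\cI)$.

Given $\cI$ and $\tilde Y$, the observation is determined by specifying, for each user of $A(\beta)$, which of its at most $\bar TV_y$ tests succeeded, if any. In case (i), since $K\le\log_2N$, this takes
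\[
\log_2(\bar TV_y+1)=O\bigl(\ln N\cdot\ln(Nk)\bigr)=o(k)
\]
bits per user. In case (ii) it takes none. So in both cases
\begin{equation}
k\,\E R\le H(\tilde Y\mid\cI)+o(k\nu_y).
\label{info}
\end{equation}

If every $y$-block in $\beta^+$ has mark greater than $g(1)$, then $B$ is contained in the set $A(\cdot)$ of the surrounding $(y+1)$-block. For a cell $c$ of $\beta^+$, two applications of Lemma~\ref{lem:mono} give
\[
Y_c^{(y)}\le\tilde Y_c\le Y_c^{(y+1)}
\]
outside an event of probability $(n_y+1)b+2\delta$. Therefore
\[
\Prob\bigl(\tilde Y_c\ne Y_c^{(y)}\bigr)\le e_c(y)+O(Lb).
\]
On $\beta^+\setminus\beta$ the bits $Y_c^{(y)}$ are determined by $\cI$. So $\tilde Y$ is described by the bits $Y_c^{(y)}$ on $\beta$ and the bits $\tilde Y_c\oplus Y_c^{(y)}$ on $\beta^+$. The types are also determined by $\cI$. It follows that
\begin{equation}
H(\tilde Y\mid\cI)\le\sum_{c\in\beta}H_c(y)+\sum_{c\in\beta^+}2\sqrt{e_c(y)+O(Lb)}.
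\label{up}
\end{equation}

\emph{Averaging.} Sum (\ref{up}) over $1\le y\le K$ and all admissible $y$-blocks, and divide by $KQ\bar T$. For each $y$, a cell lies in $O(L)$ of the sets $\beta^+$. By Lemma~\ref{lem:entropy} and the concavity of the square root, the result is at most
\[
\frac{\kappa+o(1)}L+O\bigl(L\sqrt{Lb}\,\bigr)=\frac{\kappa+o(1)}L.
\]
This holds for every value of the public variable, and hence on average. On the other hand, $k\nu_y/(Qt_y)=(1-\gamma)\rho$ for all $y$. So (\ref{low}) and (\ref{info}) give
\[
(1-p-o(1))\,\rho\le\frac{\kappa+o(1)}L.
\]
Since $1-p\ge\varepsilon$, Theorem~\ref{th:upper} is proved.

\subsection{Sum rate}
Theorems~\ref{th:lower} and~\ref{th:upper}(i) together give our main result.

\begin{theorem}\label{th:main}
As $m\to\infty$, uniformly in $Q$ and $\cS$,
\[
C(Q,\cS)=\frac{\kappa+o(1)}{\ln m}.
\]
In particular, $C(Q,\{1,\ldots,N\})=(\kappa+o(1))/\ln\ln N$. If $Q\ge\ln^2m$, the same holds when only clock-free constructions are allowed.
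\end{theorem}

\begin{remark}
A schedule with at most $S$ users has at most $S$ active users at any time. So Theorem~\ref{th:upper} remains true if the deadline (\ref{T}) is required whenever at most $S$ users are active simultaneously. Theorem~\ref{th:lower} is not claimed under that stronger requirement.
\end{remark}

\section{Collision channel}
In an acknowledgment-based protocol each party draws a random set of slots. It transmits in these slots until it is the only transmitter in one of them, and then leaves. We allow any distribution of the set. It may depend on the global wake-up time and on shared randomness, and the choices for different slots need not be independent.

\begin{corollary}
Fix such a protocol. Suppose that, for every $n$ and every schedule with at most $n$ parties, each party succeeds within $t(n)$ slots with probability at least $1/2$. Then
\[
\max_{n\le N}\frac{t(n)}n\ge\Bigl(\frac1{2\kappa}-o(1)\Bigr)\ln\ln N,\qquad N\to\infty.
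\]
Moreover, $t(n)/n\to\infty$.
\end{corollary}
\begin{IEEEproof}
Take $Q=k=1$, and let the key be the private randomness of the party. A user sends its message bit in its chosen slots and zero elsewhere. The base station knows the keys, so it knows when exactly one active user has chosen the current slot. It then reads the bit and acknowledges that user. This base station never errs, and the delays are the latencies of the protocol.

The first claim is Theorem~\ref{th:upper}(ii) with $\cS=\{1,\ldots,N\}$, $p=1/2$ and $\rho=\min_{n\le N}n/t(n)$. If $t(n)/n$ were bounded on an infinite set, finite subsets of it would give a fixed rate $\rho>0$ with $m$ arbitrarily large. This contradicts the same theorem.
\end{IEEEproof}

Thus Conjecture~1.3(1) of \cite{C} fails even for schedules fixed in advance. The factor $\log\log N$ in the protocol of \cite{C} for $n\le N$ is optimal up to a constant.

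\section{Conclusion}
We have determined the cost of not knowing the number of users in an asynchronous vector disjunctive channel whose only feedback is an acknowledgment of decoding. If the total number of users may lie in any of $m$ octaves, the best guaranteed relative sum rate for long messages is $(\kappa+o(1))/\ln m$. It is attained with a common clock, or without one when $Q\ge\ln^2m$. So in this model the dependence on $S$ in the construction of \cite{FZSF} cannot be removed while keeping a constant rate, although the loss grows very slowly.

The construction uses exhaustive search and has a small probability of a wrong decision. We do not know whether $\kappa$ can be reached by a receiver that never errs. The upper bound does not cover a base station that may silence a user before deciding on its message.

\end{document}
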